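\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\x}{\mathbf{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Sharp Transportation Inequalities for the Pluricomplex Energy with Uniformly Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the free transportation inequality from the real line to $\R^n$ and $\C^n$, with the same sharp constant for every $n$. The logarithmic energy is replaced by the pluricomplex energy, which is attached to multivariate Vandermonde determinants. If $V$ is lower semicontinuous, has finite minimal energy, and $V(z)-\rho|z|^2$ is convex with $\rho>0$, then $\rho W_2^2(\mu,\mu_V)\le E_V(\mu)-E_V(\mu_V)$. A discrete version holds for every configuration of $\binom{n+k}{n}$ points, with an additive error $n(4+3\log(k+1))/k$ that does not depend on $V$. When $V(z)-\rho|z|^p$ is convex, $p\ge2$, we find the best constant valid for all such $V$ in the $W_p$ inequality. For finite uniformly convex $V$ we also prove a $W_2$ concentration inequality for Vandermonde ensembles and, if $V$ is $C^1$, a sharp Log-Sobolev inequality for measures $\mu$ having a Lipschitz, $\mu$-a.e.\ differentiable self-potential. The proofs rest on a Brunn-Minkowski inequality which needs no convexity. It shows in particular that the transfinite diameter is superadditive under Minkowski addition of nonempty compact subsets of $\C^n$.
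\end{abstract}

\section{Introduction}

A probability measure $e^{-V}dx$ on $\R^n$ with uniformly convex $V$ satisfies Talagrand's transportation inequality \cite{Tal} and the Log-Sobolev inequality, with constants that do not depend on $n$. Both facts can be proved by mass transportation \cite{Eras}, or deduced from the functional form of the Brunn-Minkowski inequality \cite{Maurey,BoL}.

In one-dimensional free probability, the relative entropy is replaced by $E_V(\mu)-E_V(\mu_V)$, where
\begin{equation}\label{i:log}
E_V(\mu)=\int V\,d\mu-\iint\log|x-y|\,\mu(dx)\mu(dy)
\end{equation}
and $\mu_V$ minimizes $E_V$ among probability measures on $\R$. Write $W_p$ for the Wasserstein distance of order $p$. If $V(x)-\rho x^2$ is convex with $\rho>0$, then
\begin{equation}\label{i:T}
\rho\,W_2^2(\mu,\mu_V)\le E_V(\mu)-E_V(\mu_V).
\end{equation}
This is due to Biane and Voiculescu \cite{BV} for quadratic $V$ and to Hiai, Petz and Ueda \cite{HPU} in general. The free Log-Sobolev and Brunn-Minkowski inequalities are due to Biane \cite{Biane} and Ledoux \cite{L}. Ledoux and Popescu \cite{LP} proved all three by monotone transportation and showed that \eqref{i:T} is sharp. When $V(x)-\rho|x|^p$ is convex, their Theorem 2 also gives
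\begin{equation}\label{i:Tp}
c_p\,\rho\,W_p^p(\mu,\mu_V)\le E_V(\mu)-E_V(\mu_V),\qquad
c_p=\inf_{u\in\R}\big(|1+u|^p-|u|^p-p\,\mathrm{sign}(u)|u|^{p-1}\big).
\end{equation}

Later work on the line includes $W_1$ inequalities for nonconvex potentials \cite{MMS,Pop}, an extension to Riesz kernels \cite{CHSV}, and a strengthening in the semicircular case \cite{CL}. In higher dimension, Chafa\"{\i}, Hardy and Ma\"{\i}da \cite{CHM} proved a $W_1$ inequality for the Coulomb energy, and a Talagrand-type inequality for anisotropic Riesz energies appears in \cite{CGPS}. All of these concern pair interactions.

The double integral in \eqref{i:log} comes from the Vandermonde determinant, and it is this description that we carry to several variables. Let $N_k=\binom{n+k}{n}$. For $\x=(x_1,\dots,x_{N_k})\in(\C^n)^{N_k}$, put $\mu_\x=\frac1{N_k}\sum_j\delta_{x_j}$ and
\begin{equation}\label{i:disc}
D_k(\x)=\det\big(x_j^\alpha\big)_{|\alpha|\le k,\ 1\le j\le N_k},\qquad
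E_{V,k}(\x)=\int V\,d\mu_\x-\frac{2}{kN_k}\log|D_k(\x)|.
\end{equation}
The minimizers of $E_{V,k}$ are the weighted Fekete points of polynomial interpolation. The density $|D_k(\x)|^2e^{-k\sum V(x_j)}$ generalizes the eigenvalue density of a Hermitian matrix model. For $V(x)=\rho|x|^2$ on $\R^n$, it is the ground state density of free fermions in a harmonic trap. As $k\to\infty$, these systems are governed by a functional
\[
E_V(\mu)=\int V\,d\mu+\Sigma(\mu),
\]
where $\Sigma$ is, up to normalization, the pluricomplex energy \cite{BB,BBGZ,Berman,BL2}. We define it in Section~\ref{s:energy}. For $n=1$ it gives back \eqref{i:log}, while for $n\ge2$ it is associated with the nonlinear complex Monge-Amp\`ere operator.

Our main result, Theorem~\ref{t:T}, is that \eqref{i:T} and \eqref{i:Tp} hold for this energy in every dimension, with unchanged constants. We assume that $V:\C^n\to\R\cup\{+\infty\}$ is lower semicontinuous, that $V(z)-\rho|z|^p$ is convex with $\rho>0$ and $p\ge2$, and that the minimal energy is finite. The real case is obtained by setting $V=+\infty$ off $\R^n$. Thus parts 1 and 3 of \cite[Theorem 2]{LP} are the real case with $n=1$.

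The inequality also holds before passing to the limit. For $p=2$, every $k\ge1$ and every configuration $\x$,
\begin{equation}\label{i:Tk}
\rho\,W_2^2(\mu_\x,\mu_V)\le E_{V,k}(\x)-E_V(\mu_V)+\varepsilon_k,
\qquad \varepsilon_k=\frac{n\,(4+3\log(k+1))}{k}.
\end{equation}
In particular, Fekete points satisfy $\rho W_2^2(\mu_\x,\mu_V)\le\varepsilon_k$, with no smoothness assumption on $V$. We show moreover that, for $p\ge2$, no constant larger than $c_p$ works for all the potentials allowed in \eqref{i:Tp}, even on the line. It was suggested in \cite[Remark 1]{LP} that $c_p$ is probably not sharp.

The proof in \cite{LP} uses the order of the line and the convexity of $-\log$ on $(0,\infty)$. This convexity is lost in several variables. Already for the points $0,(u,v),(-v,u)$ of $\R^2$ one has $-\log|D_1|=-\log(u^2+v^2)$, which is nowhere locally convex. We begin instead with a Brunn-Minkowski inequality for the minimal energy $\F(V)=\inf E_V$. For lower semicontinuous potentials growing at least linearly, and $0<t<1$,
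\begin{equation}\label{i:BM}
V((1-t)x+ty)\le(1-t)V_0(x)+tV_1(y)\ \text{ for all }x,y
\quad\Longrightarrow\quad
\F(V)\le(1-t)\F(V_0)+t\F(V_1).
\end{equation}
It follows that the transfinite diameter in $\C^n$ satisfies $\delta(A+B)\ge\delta(A)+\delta(B)$ for nonempty compact sets. For $n=1$, this was proved by Pommerenke \cite{Pom} for connected sets and by Akman \cite{Akman} in general; see \cite{ClL} for Riesz capacities. We are not aware of earlier versions of \eqref{i:T}, \eqref{i:Tk} or \eqref{i:BM} for the pluricomplex energy with $n\ge2$.

Several of the tools are classical. The comparison of Vandermonde determinants with Chebyshev constants is Zaharjuta's \cite{Z}; see \cite{BL1} for the weighted case. Our key estimate, Lemma~\ref{l:key}, isolates one coefficient of $P((1-t)x+ty)$. It is an analytic version of the polynomial proof of the Cauchy-Davenport theorem by Alon, Nathanson and Ruzsa \cite{ANR}. We average it by means of P\'olya's urn. The passage from \eqref{i:BM} to transportation and Log-Sobolev inequalities follows the scheme of \cite{Maurey,BoL,L}.

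Section~\ref{s:energy} sets up the energy. Sections~\ref{s:BM}, \ref{s:T} and \ref{s:LS} treat the Brunn-Minkowski, transportation and Log-Sobolev inequalities. Section~\ref{s:ens} gives the applications to Fekete points and Vandermonde ensembles.

\section{The Energy and Chebyshev Constants}\label{s:energy}

We identify $\C^n$ with the Euclidean space $\R^{2n}$, and $X$ stands for either $\R^n$ or $\C^n$. A function given on a closed subset of $\C^n$ is extended by $+\infty$. We call $V:\C^n\to\R\cup\{+\infty\}$ \emph{admissible} if it is lower semicontinuous and $V(z)\ge a|z|-b$ for some $a>0$ and $b\in\R$. For such $V$, set
\[
\F_k(V)=\inf_\x E_{V,k}(\x),\qquad \F(V)=\lim_{k\to\infty}\F_k(V).
\]
The existence of the limit is reproved below. For a probability measure $\mu$ with finite first moment, define
\begin{equation}\label{e:Sigma}
\Sigma(\mu)=\sup\Big\{\F(U)-\int U\,d\mu\ :\ U:\C^n\to\R\text{ admissible and Lipschitz}\Big\}
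\end{equation}
and $E_V(\mu)=\int V d\mu+\Sigma(\mu)$. If the first moment is infinite, set $E_V(\mu)=+\infty$. Since $|D_k|$ is invariant under translations and under $z\mapsto-z$, so are $\F$ and $\Sigma$.

If $\mu$ is carried by a compact set $K$, then parts 1 and 2 of Proposition~\ref{p:energy} show that the supremum in \eqref{e:Sigma} can equally be taken over $U\in C(K)$. This is the variational description of the pluricomplex energy, up to normalization \cite{BB,Berman,BL2}. The proofs below use only \eqref{e:Sigma}.

Let $\prec$ be the graded lexicographic order on $\N^n$. It is a total order compatible with addition, and $|\gamma|<|\alpha|$ implies $\gamma\prec\alpha$. Let $\mathcal M_\alpha$ be the set of complex polynomials $z^\alpha+\sum_{\gamma\prec\alpha}c_\gamma z^\gamma$. For admissible $W$, put
\[
\|P\|_W=\sup_{\C^n}|P|e^{-W/2},\qquad
\tau(W,\alpha)=\inf_{P\in\mathcal M_\alpha}\|P\|_W,\qquad
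M_k(W)=-\frac2{N_k}\sum_{|\alpha|\le k}\log\tau(W,\alpha).
\]
Then $\|\cdot\|_W$ is a finite seminorm on polynomials, and $M_k(W)\in(-\infty,+\infty]$. The following facts are standard (cf.\ \cite{Z,BL1}).

\begin{lemma}\label{l:cheb}
For admissible potentials, the following hold.
\begin{enumerate}
\item $\tau(W_0+W_1,\alpha+\gamma)\le\tau(W_0,\alpha)\,\tau(W_1,\gamma)$.
\item If $W_j\uparrow W$ pointwise, then $\tau(W_j,\alpha)\downarrow\tau(W,\alpha)$.
\item $M_k(kV)-2\log N_k\le k\,\F_k(V)\le M_k(kV)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item This follows from $\mathcal M_\alpha\mathcal M_\gamma\subset\mathcal M_{\alpha+\gamma}$.
\item The functions $|P|e^{-W_j/2}$ are upper semicontinuous, vanish at infinity and decrease with $j$. Hence $\|P\|_{W_j}\downarrow\|P\|_W$, and the infima over $j$ and $P$ commute.
\item List the indices with $|\alpha|\le k$ as $\alpha^1\prec\dots\prec\alpha^{N_k}$, and write $\tau_j=\tau(kV,\alpha^j)$. Let $A_0=1$ and
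\[
A_j=\sup_{x_1,\dots,x_j}\big|\det(x_i^{\alpha^l})_{i,l\le j}\big|\prod_{i\le j}e^{-kV(x_i)/2}.
\]
When the determinant of order $j-1$ is nonzero, the one of order $j$ is its product with an element of $\mathcal M_{\alpha^j}$ evaluated at $x_j$. So $A_j\ge A_{j-1}\tau_j$. On the other hand, $D_k$ does not change if each $z^\alpha$ is replaced by an element of $\mathcal M_\alpha$. Expanding the determinant, we conclude that
\[
\prod_j\tau_j\le A_{N_k}\le N_k!\prod_j\tau_j.
\]
Since $A_{N_k}=\exp(-kN_k\F_k(V)/2)$, the claim follows.\qedhere
\end{enumerate}
\end{proof}

To compare different degrees, let $\theta=(\theta_0,\dots,\theta_n)$ be uniform on the simplex $\{\theta_i\ge0,\ \sum\theta_i=1\}$. Given $\theta$, let $\xi_1,\xi_2,\dots$ be independent vectors of $\N^n$, equal to $0$ with probability $\theta_0$ and to the $i$-th unit vector with probability $\theta_i$. Set $S_k=\xi_1+\dots+\xi_k$. By Dirichlet's integral, for $|\alpha|\le k$,
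\[
\p(S_k=\alpha)=\frac{k!}{(k-|\alpha|)!\,\alpha!}\cdot\frac{n!\,(k-|\alpha|)!\,\alpha!}{(k+n)!}=\frac1{N_k}.
\]
Thus $M_k(W)=-2\,\E\log\tau(W,S_k)$. Since $S_{k+l}-S_k$ has the law of $S_l$, part 1 of Lemma~\ref{l:cheb} gives
\begin{equation}\label{e:super}
M_{k+l}(W_0+W_1)\ge M_k(W_0)+M_l(W_1).
\end{equation}

\begin{proposition}\label{p:energy}
Let $V$ be admissible.
\begin{enumerate}
\item The limit $\F(V)$ exists in $(-\infty,+\infty]$, and
\begin{equation}\label{e:sup}
\F_k(V)\le\F(V)=\lim_l\frac{M_l(lV)}l=\sup_l\frac{M_l(lV)}l.
\end{equation}
The functional $\F$ is nondecreasing, midpoint concave and continuous along increasing sequences of admissible potentials. Also $\F(V+c)=\F(V)+c$ for $c\in\R$.
\item One has $\F(V)\le E_V(\mu)$ for every $\mu$. If $\F(V)<\infty$, equality holds for some $\mu$.
\item If $V$ is bounded above on a cube $z_0+[-r,r]^n$, $r>0$, then $\F(V)<\infty$ and every minimizer of $E_V$ has compact support.
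\item If $n=1$, then $\Sigma(\mu)=-\iint\log|x-y|\,\mu(dx)\mu(dy)$ for every $\mu$ with finite first moment.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item By \eqref{e:super}, the sequence $M_k(kV)$ is superadditive. Fekete's lemma and part 3 of Lemma~\ref{l:cheb} give \eqref{e:sup}. Midpoint concavity follows from \eqref{e:super} with $k=l$. Continuity along increasing sequences follows from part 2 of Lemma~\ref{l:cheb} by exchanging two suprema. The other properties are immediate.

\item We may assume $V\not\equiv+\infty$. Let $V\ge a|z|-b$. For $j\ge a$, the Lipschitz functions $V_j(z)=\inf_w(V(w)+j|z-w|)$ satisfy $a|z|-b\le V_j\uparrow V$. By \eqref{e:Sigma}, $\F(V_j)\le E_V(\mu)$, and the first claim follows by letting $j\to\infty$.

Suppose $\F(V)<\infty$. The map $f\mapsto\F(V_j+f)$ is finite, $1$-Lipschitz and concave on $C_b(\C^n)$. Hence there is a continuous linear form $L_j$ such that
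\[
\F(V_j+f)\le\F(V_j)+L_j(f),\qquad f\in C_b(\C^n).
\]
By part 1, $L_j$ is positive and $L_j(1)=1$. Taking $f=-\min(a|z|/2,R)$ gives
\[
L_j\big(\min(a|z|/2,R)\big)\le\F(V)-\F(a|z|/2-b)\qquad\text{for all }R>0.
\]
A weak$^*$ cluster point of $(L_j)$ obeys the same bound. It is therefore tight, and is given by a probability measure $\mu$ with finite first moment.

Let $U$ be admissible and Lipschitz. Fix $i$ and $R$, and let $f$ be $U-V_i$ truncated to $[-R,R]$. For $j\ge i$ we have $V_j+f\ge\min(U,V_i+R)$, so
\[
\F\big(\min(U,V_i+R)\big)\le\F(V)+\int f\,d\mu.
\]
Letting $R\to\infty$ gives $\F(U)-\int Ud\mu+\int V_i\,d\mu\le\F(V)$. Now let $i\to\infty$ and take the supremum over $U$. This gives $E_V(\mu)\le\F(V)$.

\item If $\gamma\prec\alpha$, then $\gamma_i<\alpha_i$ for some $i$. So, with $T_m$ the Chebyshev polynomials of the first kind, the integral of $P(x)\prod_iT_{\alpha_i}(x_i)$ for the product arcsine law on $[-1,1]^n$ equals $2^{-|\alpha|}$ for every $P\in\mathcal M_\alpha$. If $V\le A$ on the cube, translation and scaling give $\tau(kV,\alpha)\ge e^{-kA/2}(r/2)^{|\alpha|}$. Hence $\F(V)<\infty$.

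The Bernstein-Walsh inequality for an interval, used in each coordinate, gives
\[
|P(z)|\le\big(C(1+|z|)\big)^{nk}\|P\|_{kV}\qquad\text{if }\deg P\le k,
\]
with $C$ independent of $k$ and $P$. Choose a closed ball $B$ outside of which $V(z)-1\ge2n\log(C(1+|z|))$, and let $f=\min(1,\mathrm{dist}(\cdot,B))$. Then $\|P\|_{k(V-f)}=\|P\|_{kV}$ for these $P$. For a minimizer $\mu$ we obtain $\F(V)=\F(V-f)\le\F(V)-\int f\,d\mu$, so $\mu$ is carried by $B$.

\item Write $J(\mu,\nu)=-\iint\log|x-y|\,\mu(dx)\nu(dy)$. For admissible Lipschitz $U$, the theorem on the weighted transfinite diameter \cite[Theorem III.1.3]{ST} states that $\F(U)=\min_\nu\big(\int Ud\nu+J(\nu,\nu)\big)$. Hence $\Sigma(\mu)\le J(\mu,\mu)$.

Conversely, let $\mu_r$ be the convolution of $\mu$ with the uniform law on the disc of radius $r$, and take $U(z)=2\int\log|z-y|\,\mu_r(dy)+r|z|$. Since $J(\nu-\mu_r,\nu-\mu_r)\ge0$, we have $\F(U)\ge-J(\mu_r,\mu_r)$. By subharmonicity of the logarithm, $J(\mu_r,\mu_r)\le J(\mu,\mu_r)$ and $J(\mu,\mu_r)\uparrow J(\mu,\mu)$ as $r\downarrow0$. Therefore $\Sigma(\mu)\ge J(\mu,\mu_r)-r\int|z|\,d\mu$, and we let $r\downarrow0$.\qedhere
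\end{enumerate}
\end{proof}

\section{Brunn-Minkowski Inequality}\label{s:BM}

Multiplying polynomials bounds Chebyshev constants from above. The next lemma bounds them from below.

\begin{lemma}\label{l:key}
Let $0<t<1$, and let $W,W_0,W_1$ be admissible with
\begin{equation}\label{e:hypW}
W((1-t)x+ty)\le W_0(x)+W_1(y)\qquad\text{for all }x,y\in\C^n.
\end{equation}
Then, for all $\alpha,\gamma\in\N^n$,
\begin{equation}\label{e:key}
\tau(W,\alpha+\gamma)\ge\frac{(\alpha+\gamma)!}{\alpha!\,\gamma!}\,(1-t)^{|\alpha|}\,t^{|\gamma|}\,\tau(W_0,\alpha)\,\tau(W_1,\gamma).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\tau_0=\tau(W_0,\alpha)$ and $\tau_1=\tau(W_1,\gamma)$ are positive. On the span of the monomials $z^{\alpha'}$ with $\alpha'\preceq\alpha$, the coefficient of $z^\alpha$ is a linear form bounded by $\|\cdot\|_{W_0}/\tau_0$. By the Hahn-Banach theorem it extends to a linear form $\Lambda_0$ on all polynomials with
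\[
\Lambda_0(z^\alpha)=1,\qquad \Lambda_0(z^{\alpha'})=0\ \text{ for }\alpha'\prec\alpha,\qquad |\Lambda_0(P)|\le\|P\|_{W_0}/\tau_0.
\]
Define $\Lambda_1$ in the same way from $W_1$ and $\gamma$.

Let $P\in\mathcal M_{\alpha+\gamma}$ and $Q(x,y)=P((1-t)x+ty)$. Applying $\Lambda_1$ in $y$ and then $\Lambda_0$ in $x$, we get from \eqref{e:hypW}
\[
\tau_0\tau_1\,|(\Lambda_0\otimes\Lambda_1)(Q)|\le\sup_{x,y}|Q(x,y)|\,e^{-(W_0(x)+W_1(y))/2}\le\|P\|_W.
\]
Every monomial $x^{\alpha'}y^{\gamma'}$ of $Q$ has $\alpha'+\gamma'\preceq\alpha+\gamma$. It is annihilated by $\Lambda_0\otimes\Lambda_1$ unless $\alpha'\succeq\alpha$ and $\gamma'\succeq\gamma$. Since the order is compatible with addition, these three conditions force $\alpha'=\alpha$ and $\gamma'=\gamma$. Hence $(\Lambda_0\otimes\Lambda_1)(Q)$ is the coefficient of $x^\alpha y^\gamma$ in $Q$, namely $\frac{(\alpha+\gamma)!}{\alpha!\gamma!}(1-t)^{|\alpha|}t^{|\gamma|}$. Taking the infimum over $P$ proves \eqref{e:key}.
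\end{proof}

The lemma yields both the Brunn-Minkowski inequality and a rate of convergence for $\F_k$ which is uniform over convex potentials. Recall $\varepsilon_k$ from \eqref{i:Tk}.

\begin{theorem}[Brunn-Minkowski inequality]\label{t:BM}
\begin{enumerate}
\item Let $0<t<1$, and let $V,V_0,V_1$ be admissible with
\[
V((1-t)x+ty)\le(1-t)V_0(x)+tV_1(y)\qquad\text{for all }x,y\in\C^n.
\]
Then
\begin{equation}\label{e:BM}
\F(V)\le(1-t)\F(V_0)+t\F(V_1).
\end{equation}
\item If $V$ is admissible and convex, then for every $k\ge1$,
\begin{equation}\label{e:rate}
\F_k(V)\le\F(V)\le\F_k(V)+\varepsilon_k.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first estimate the factorials in \eqref{e:key}. Let $\psi(u)=u\log u-u$, with $\psi(0)=0$, and put
\[
d_k=2\,\E\Big[\log S_k!-|S_k|\log k-k\sum_{i=1}^n\psi(\theta_i)\Big].
\]
For an integer $0\le m\le k$, Stirling's bounds give
\[
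0\le\log m!-m\log k-k\psi(m/k)\le1+\tfrac12\log k.
\]
Given $\theta$, the $i$-th coordinate $u$ of $S_k/k$ has mean $\theta_i$ and variance at most $\theta_i/k$. Also
\[
0\le\psi(u)-\psi(\theta_i)-\psi'(\theta_i)(u-\theta_i)=u\log\frac u{\theta_i}-u+\theta_i\le\frac{(u-\theta_i)^2}{\theta_i}.
\]
Hence $0\le k\,\E[\psi(u)-\psi(\theta_i)]\le1$. Summing over the coordinates,
\begin{equation}\label{e:dk}
0\le d_k\le n(4+\log k).
\end{equation}

Now assume \eqref{e:hypW}. Use \eqref{e:key} with $\alpha=S_k$ and $\gamma=S_{k+l}-S_k$, apply $-2\log$, and take expectations. The terms containing $\psi(\theta_i)$ cancel in $d_k+d_l-d_{k+l}$, and $\E|S_k|=kn/(n+1)$. We obtain
\begin{equation}\label{e:sub}
M_{k+l}(W)+d_{k+l}\le M_k(W_0)+d_k+M_l(W_1)+d_l+R_{k,l},
\end{equation}
where
\[
R_{k,l}=\frac{2n}{n+1}\Big(k\log\frac{k}{(k+l)(1-t)}+l\log\frac{l}{(k+l)t}\Big).
\]

\begin{enumerate}
\item Adding one constant to all three potentials, we may assume $V_0,V_1\ge0$. For an integer $j\ge2$, let $k=\lceil(1-t)j\rceil$ and $l=j+1-k$, so that $l>tj$. Then \eqref{e:hypW} holds with $W=jV$, $W_0=kV_0$ and $W_1=lV_1$. By \eqref{e:super}, \eqref{e:dk} and \eqref{e:sub},
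\[
M_{j-1}((j-1)V)+M_2(V)\le M_{j+1}(jV)\le M_k(kV_0)+M_l(lV_1)+o(j).
\]
Since $M_2(V)>-\infty$, dividing by $j$ and using \eqref{e:sup} gives \eqref{e:BM}.

\item By convexity, \eqref{e:hypW} holds with $t=1/2$, $W=2kV$ and $W_0=W_1=kV$. In this case $R_{k,k}=0$. So $a_k=(M_k(kV)+d_k)/k$ satisfies $a_{2k}\le a_k$. As $a_k\to\F(V)$, it follows that $\F(V)\le a_k$ for all $k$. By part 3 of Lemma~\ref{l:cheb} and $N_k\le(k+1)^n$,
\[
\F(V)\le\F_k(V)+\frac{2\log N_k+d_k}k\le\F_k(V)+\varepsilon_k.
\]
The other inequality is in \eqref{e:sup}.\qedhere
\end{enumerate}
\end{proof}

The determinant $D_k$ is homogeneous of degree $\ell_k=nkN_k/(n+1)$. The transfinite diameter of a compact set $K\subset\C^n$ is
\[
\delta(K)=\lim_{k\to\infty}\max_{K^{N_k}}|D_k|^{1/\ell_k}=\exp\Big(-\frac{n+1}{2n}\F(\iota_K)\Big),
\]
where $\iota_K$ is $0$ on $K$ and $+\infty$ elsewhere. It is monotone, translation invariant and homogeneous of degree one.

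\begin{corollary}
For all nonempty compact sets $A,B\subset\C^n$, one has $\delta(A+B)\ge\delta(A)+\delta(B)$.
\end{corollary}

\begin{proof}
If $\delta(A)$ or $\delta(B)$ vanishes, use monotonicity and translation invariance. Otherwise, set $A'=A/\delta(A)$, $B'=B/\delta(B)$ and $t=\delta(B)/(\delta(A)+\delta(B))$. Then $K=(1-t)A'+tB'$ equals $(A+B)/(\delta(A)+\delta(B))$. Applied to $\iota_K,\iota_{A'},\iota_{B'}$, inequality \eqref{e:BM} gives $\delta(K)\ge1$.
\end{proof}

\begin{remark}
The order $(\log k)/k$ in \eqref{e:rate} cannot be improved in general. For the unit disc $K\subset\C$, Hadamard's inequality and the roots of unity give $\F_k(\iota_K)=-\log(k+1)/k$, while $\F(\iota_K)=0$.
\end{remark}

\section{Transportation Inequality}\label{s:T}

For $p>1$, consider the Bregman cost of $|z|^p$ and the corresponding transportation cost,
\[
b_p(x,y)=|y|^p-|x|^p-p|x|^{p-2}\langle x,y-x\rangle,\qquad
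\T_p(\nu,\mu)=\inf_{\pi\in\Pi(\nu,\mu)}\int b_p\,d\pi.
\]
Here $b_p(0,y)=|y|^p$, and $\Pi(\nu,\mu)$ is the set of couplings with first marginal $\nu$ and second marginal $\mu$. The cost $b_p$ is continuous, nonnegative, and zero only on the diagonal. Note that $\T_2=W_2^2$. The constant in \eqref{i:Tp} is $c_p=\inf_{u\in\R}b_p(u,u+1)$. It is positive for $p\ge2$, and $c_2=1$.

\begin{theorem}[Transportation inequality]\label{t:T}
Let $V:\C^n\to\R\cup\{+\infty\}$ be lower semicontinuous, with $V(z)-\rho|z|^p$ convex for some $\rho>0$ and $p>1$. Assume that $\F(V)<\infty$, which is automatic if $V$ is finite on $\R^n$.
\begin{enumerate}
\item The functional $E_V$ has a unique minimizer $\mu_V$. For every probability measure $\mu$ on $\C^n$,
\begin{equation}\label{e:T}
\rho\,\T_p(\mu_V,\mu)\le E_V(\mu)-E_V(\mu_V).
\end{equation}
For every $k\ge1$ and every $\x\in(\C^n)^{N_k}$,
\begin{equation}\label{e:Tk}
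\rho\,\T_p(\mu_V,\mu_\x)\le E_{V,k}(\x)-E_V(\mu_V)+\varepsilon_k.
\end{equation}
\item If $p\ge2$, both inequalities hold with $c_pW_p^p$ in place of $\T_p$. In particular,
\begin{equation}\label{e:Tp}
c_p\,\rho\,W_p^p(\mu,\mu_V)\le E_V(\mu)-E_V(\mu_V).
\end{equation}
\item Let $X=\R^n$ or $\C^n$, and $p\ge2$. Then $c_p$ is the largest constant for which \eqref{e:Tp} holds for all $V\in C^2(X)$ with $V(z)-\rho|z|^p$ convex. If $p=2$ and $V(z)=\rho|z|^2$ on $X$, every translate of $\mu_V$ by a vector of $X$ gives equality.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Put $h(z)=\rho|z|^p$ and $c=\rho b_p$. Since $V-h$ has an affine minorant, $V$ is admissible. Let $\mu_V$ be any minimizer given by Proposition~\ref{p:energy}, so that $E_V(\mu_V)=\F(V)$.

Fix $f\in C_b(\C^n)$ and let $g(y)=\inf_x\big(f(x)+c(x,y)\big)$. Then $\inf f\le g\le f$, and
\[
h(y)-g(y)=\sup_x\big(h(x)+\langle\nabla h(x),y-x\rangle-f(x)\big)
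\]
is a finite convex function. Thus $g$ is bounded and continuous, and $V-g=(V-h)+(h-g)$ is admissible and convex. We claim that
\begin{equation}\label{e:dual}
\F(V-g)\ge\F(V)-\int f\,d\mu_V.
\end{equation}

For $0<t\le1/2$, set
\[
c_t(x,y)=\frac{(1-t)h(x)+th(y)-h((1-t)x+ty)}t,\qquad f_t(x)=\sup_y\big(g(y)-c_t(x,y)\big).
\]
The function $f_t$ is lower semicontinuous, and $g\le f_t\le\sup g$. Convexity of $V-h$ gives
\begin{align*}
V((1-t)x+ty)&\le(1-t)V(x)+tV(y)-t\,c_t(x,y)\\
&\le(1-t)\Big(V+\frac t{1-t}f_t\Big)(x)+t\,(V-g)(y).
\end{align*}
Apply Theorem~\ref{t:BM}, and bound $\F(V+\frac t{1-t}f_t)$ by the energy of $\mu_V$ in that potential. This yields
\[
\F(V)\le(1-t)\F(V)+t\int f_t\,d\mu_V+t\,\F(V-g),
\]
which is \eqref{e:dual} with $f_t$ in place of $f$.

As $t\downarrow0$, $c_t$ increases to $c$. For fixed $x$, we have $c_{1/2}(x,y)\to\infty$ as $|y|\to\infty$. So the supremum defining $f_t(x)$ can be restricted to a compact set independent of $t$. By Dini's theorem, $f_t(x)$ decreases to $\sup_y(g(y)-c(x,y))\le f(x)$. Bounded convergence now proves \eqref{e:dual}.

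By Proposition~\ref{p:energy}, and by \eqref{e:rate} applied to the convex potential $V-g$,
\[
E_V(\mu)-\int g\,d\mu\ge\F(V-g),\qquad
E_{V,k}(\x)-\int g\,d\mu_\x\ge\F_k(V-g)\ge\F(V-g)-\varepsilon_k.
\]
Kantorovich duality \cite[Theorem 1.3]{Vil} states that, for every probability measure $\nu$,
\[
\rho\,\T_p(\mu_V,\nu)=\sup_{f\in C_b}\Big(\int g\,d\nu-\int f\,d\mu_V\Big).
\]
Since $\varepsilon_k$ does not depend on $f$, combining these relations with \eqref{e:dual} proves \eqref{e:T} and \eqref{e:Tk}. If $\mu$ is another minimizer, then $\T_p(\mu_V,\mu)=0$. An optimal coupling is then carried by the diagonal, so $\mu=\mu_V$.

\item It suffices to show that $b_p(x,y)\ge c_p|x-y|^p$. By homogeneity, take $|y-x|=1$. With $r=|x|$ and $a=\langle x,y-x\rangle\in[-r,r]$,
\[
b_p(x,y)=(r^2+2a+1)^{p/2}-r^p-p\,r^{p-2}a.
\]
For $p\ge2$, this is nonincreasing in $a$ for $a\le-1/2$ and nondecreasing for $a\ge-1/2$. If $r\le1/2$, the minimum is at $a=-r$. There $0,x,y$ are collinear, so the value is at least $c_p$. If $r\ge1/2$, the minimum is $pr^{p-2}/2$, which is at least its value at $r=1/2$.

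\item Identify $\R$ with the first coordinate axis of $X$. By Proposition~\ref{p:energy}, there is a compactly supported $\nu$ on $X$ with $\Sigma(\nu)<\infty$. Denote its translate by $w$ by $\nu_w$. Fix $u\in\R$ and let $V_R(z)=\rho\,b_p(Ru,z)$ on $X$, with minimizer $\mu_R$. This potential is $C^2$ and differs from $\rho|z|^p$ by an affine function. By homogeneity and continuity, for $v\in\R$,
\[
E_{V_R}(\nu_{Rv})=\rho\,b_p(u,v)R^p+o(R^p)\qquad\text{as }R\to\infty.
\]
Since $V_R(z)\ge\rho c_p|z-Ru|^p$, we have $\F(V_R)\ge\F(V_R/2)\ge-C$, with $C$ independent of $R$. Hence
\[
\frac{\rho c_p}2\int|z-Ru|^p\,d\mu_R\le E_{V_R}(\mu_R)-E_{V_R/2}(\mu_R)\le E_{V_R}(\nu_{Ru})+C=o(R^p).
\]
For $\mu=\nu_{R(u+1)}$, it follows that $W_p(\mu,\mu_R)=R+o(R)$, while
\[
E_{V_R}(\mu)-E_{V_R}(\mu_R)\le\rho\,b_p(u,u+1)R^p+o(R^p).
\]
Any valid constant is therefore at most $b_p(u,u+1)$ for every $u$, hence at most $c_p$.

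Finally, if $V(z)=\rho|z|^2$ on $X$, uniqueness shows that $\mu_V$ is symmetric, hence centered. For its translate by $w\in X$, both sides of \eqref{e:Tp} equal $\rho|w|^2$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $1<p<2$, one has $b_p(u,u+1)\to0$ as $u\to\infty$. So $c_p=0$ and \eqref{i:Tp} is trivial in this range, whereas \eqref{e:T} is not.
\item Part 3 concerns the whole class of potentials. For $p>2$ it does not identify the best constant for a single potential such as $|z|^p$.
\item We do not extend part 2 of \cite[Theorem 2]{LP}, where $V$ is convex but uniformly so only at infinity, nor the HWI inequality of \cite{LP}.
\end{enumerate}
\end{remark}

\section{Log-Sobolev Inequality}\label{s:LS}

On the line, the free Fisher information compares $V'$ with the derivative of the logarithmic potential of $\mu$. The following variational notion plays the role of that potential in any dimension.

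\begin{definition}
Let $\mu$ be a probability measure on $X$ with finite first moment and $\Sigma(\mu)<\infty$. A Lipschitz function $\varphi:X\to\R$ is a \emph{self-potential} of $\mu$ if $\mu$ minimizes $\nu\mapsto\int\varphi\,d\nu+\Sigma(\nu)$ among probability measures on $X$ with finite first moment.
\end{definition}

By Proposition~\ref{p:energy}, every admissible Lipschitz function on $X$ is a self-potential of some compactly supported measure. If $n=1$, the function $\varphi(x)=2\int\log|x-y|\,\mu(dy)$ is a self-potential of $\mu$ whenever it is Lipschitz on $X$, because $J(\nu-\mu,\nu-\mu)\ge0$. On the line, $\varphi'$ is then the Hilbert transform $H\mu$, and $\int|\varphi'-V'|^2d\mu$ is the Fisher information used in \cite{Biane,LP}.

\begin{theorem}[Log-Sobolev inequality]\label{t:LS}
Let $V\in C^1(X)$, with $V(z)-\rho|z|^p$ convex for some $\rho>0$ and $p\ge2$, and let $1/p+1/q=1$. If $\mu$ has a self-potential $\varphi$ which is differentiable $\mu$-almost everywhere, then
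\begin{equation}\label{e:LS}
E_V(\mu)-E_V(\mu_V)\le\kappa\int|\nabla\varphi-\nabla V|^q\,d\mu,\qquad \kappa=\frac1q\,(p\,c_p\,\rho)^{-q/p}.
\end{equation}
For $p=2$ the constant is $\kappa=1/(4\rho)$, and it is sharp for $V(z)=\rho|z|^2$.
\end{theorem}

\begin{proof}
We may assume that the right-hand side is finite, so that $\nabla V\in L^q(\mu)$. By the bound on $b_p$ proved above,
\begin{equation}\label{e:conv}
V(x+w)-V(x)\ge\langle\nabla V(x),w\rangle+\rho c_p|w|^p,\qquad x,w\in X.
\end{equation}
Also $\sup_w(\langle\zeta,w\rangle-\rho c_p|w|^p)=\kappa|\zeta|^q$. Taking $w=-x$ in \eqref{e:conv} gives $V\le V(0)+\kappa|\nabla V|^q$, so $V\in L^1(\mu)$.

The function $\varphi$ is bounded below, as one sees by testing its defining property on the translates of a compactly supported measure of finite energy. For $0<t<1$, the function $U(z)=\varphi(z)+t^2|z|$ on $X$ is therefore admissible. By part 2 of Proposition~\ref{p:energy},
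\begin{equation}\label{e:low}
\F(U)\ge\int\varphi\,d\mu+\Sigma(\mu).
\end{equation}
For $x\in X$, put
\[
G_t(x)=\sup_{w\in X}\Big(\frac{U(x+tw)-U(x)}t-V(x+w)+V(x)\Big).
\]
If $L$ is the Lipschitz constant of $\varphi$, then \eqref{e:conv} gives $0\le G_t\le\kappa(L+1+|\nabla V|)^q$. Define $V_0$ on $X$ by
\[
(1-t)V_0(x)=U(x)+tG_t(x)-tV(x)=\sup_{y\in X}\big(U((1-t)x+ty)-tV(y)\big).
\]
It is lower semicontinuous, and the choice $y=0$ shows that it is admissible. The triple $U,V_0,V$ satisfies the hypothesis of Theorem~\ref{t:BM}. Hence
\[
\F(U)\le(1-t)E_{V_0}(\mu)+t\F(V)=\int(U+tG_t-tV)\,d\mu+(1-t)\Sigma(\mu)+t\F(V).
\]
Comparing with \eqref{e:low} and dividing by $t$, we find
\[
E_V(\mu)-\F(V)\le\int G_t\,d\mu+t\int|z|\,d\mu.
\]
By \eqref{e:conv}, the supremum defining $G_t(x)$ can be restricted to a bounded set of $w$ independent of $t$. At a point where $\varphi$ is differentiable, this gives $\limsup_{t\downarrow0}G_t\le\kappa|\nabla\varphi-\nabla V|^q$. The reverse Fatou lemma proves \eqref{e:LS}.

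For sharpness, let $V(z)=\rho|z|^2$ and let $\mu$ be a compactly supported measure with self-potential $\varphi(z)=\sqrt{1+|z|^2}$. Its translate by $w\in X$ has self-potential $\varphi(\cdot-w)$. For this translate, both sides of \eqref{e:LS} are $\rho|w|^2+O(|w|)$ as $|w|\to\infty$.
\end{proof}

\section{Fekete Points and Vandermonde Ensembles}\label{s:ens}

For a finite continuous admissible potential $V$ on $X$ and $\beta>0$, consider the probability measure on $X^{N_k}$
\[
\p_k(d\x)=\frac1{Z_k}\,|D_k(\x)|^\beta\,e^{-\frac{\beta k}2\sum_jV(x_j)}\,d\x=\frac1{Z_k}\,e^{-\frac\beta2kN_kE_{V,k}(\x)}\,d\x.
\]
For $n=1$ these are the $\beta$-ensembles on the line and the planar Coulomb gases. Because \eqref{e:Tk} holds for every configuration, it applies directly to them and to Fekete points.

\begin{theorem}\label{t:ens}
\begin{enumerate}
\item Let $V$ satisfy the assumptions of Theorem~\ref{t:T} with $p=2$. Then every minimizer $\x$ of $E_{V,k}$ satisfies
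\begin{equation}\label{e:fek}
W_2^2(\mu_\x,\mu_V)\le\frac{n\,(4+3\log(k+1))}{\rho\,k}.
\end{equation}
\item Let $V:X\to\R$, with $V(z)-\rho|z|^2$ convex for some $\rho>0$. There is a constant $C=C(n,\beta,V)$ such that, for all $k\ge2$ and $r>0$,
\begin{equation}\label{e:conc}
\p_k\big(W_2(\mu_\x,\mu_V)\ge r\big)\le\exp\Big(-\frac{\beta\rho}2(k-1)N_k\,r^2+CN_k\log k\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item This follows from \eqref{e:Tk}, since $E_{V,k}(\x)=\F_k(V)\le\F(V)=E_V(\mu_V)$.

\item We first bound $Z_k$ from below by a Bernstein-Markov argument. Let $B$ be the closed unit ball of $X$, and $A=\sup_BV-\inf_XV$. Let $P\neq0$ have degree at most $k$, and let $x^*\in X$ maximize $|P|e^{-kV/2}$. For $y\in B$ and $x_u=(1-u)x^*+uy$, $0\le u\le1$, convexity gives $V(x_u)\le V(x^*)+uA$.

The polynomial $Q(u)=P(x_u)/P(x^*)$ therefore satisfies $|Q|\le e^{A/2}$ on $[0,1/k]$. By Markov's inequality, $|Q'|\le2k^3e^{A/2}$ there. Thus $|Q(u_0)|\ge1/2$ for $u_0=e^{-A/2}/(4k^3)$. As $y$ runs over $B$, the points $x_{u_0}$ fill a ball of radius $u_0$, on which $|P|e^{-kV/2}\ge\frac12e^{-A/2}\|P\|_{kV}$. Consequently, for some $C_1=C_1(n,\beta,V)$ and all $k\ge2$,
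\[
\|P\|_{kV}^\beta\le k^{C_1}\int_X|P|^\beta e^{-\beta kV/2}\,dx.
\]
Applying this to $D_k$ in each of its $N_k$ variables in turn gives
\begin{equation}\label{e:Z}
Z_k\ge k^{-C_1N_k}e^{-\frac\beta2kN_k\F_k(V)}\ge k^{-C_1N_k}e^{-\frac\beta2kN_k\F(V)}.
\end{equation}

Next, write $kE_{V,k}=(k-1)E_{V,k}+E_{V/2,k}+\frac12\int Vd\mu_\x$. On the event $W_2(\mu_\x,\mu_V)\ge r$, inequalities \eqref{e:Tk} and \eqref{e:rate} give
\[
kE_{V,k}(\x)\ge(k-1)\big(\F(V)+\rho r^2\big)+\F(V/2)-k\varepsilon_k+\frac1{2N_k}\sum_jV(x_j).
\]
Integrating and using \eqref{e:Z}, we bound the probability of this event by
\[
e^{-\frac{\beta\rho}2(k-1)N_kr^2}\Big(k^{C_1}\,e^{\frac\beta2(\F(V)-\F(V/2)+k\varepsilon_k)}\int_Xe^{-\beta V/4}\,dx\Big)^{N_k}.
\]
Since $k\varepsilon_k=O(\log k)$, this proves \eqref{e:conc}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
The convergence of Fekete points to the Monge-Amp\`ere equilibrium measure is due to Berman, Boucksom and Witt Nystr\"om \cite{BBWN}. Rates against Lipschitz or H\"older test functions were obtained under regularity assumptions in \cite{LO,DMN}. For $V(z)=|z|^2$ on $\C^n$, the limit is the uniform law on the unit ball. Comparing volumes shows that any $N_k$ points then satisfy $W_2^2(\mu_\x,\mu_V)\ge c(n)/k$ with $c(n)>0$. In this example the rate in \eqref{e:fek} is thus optimal up to the logarithm.
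\end{remark}

\end{document}
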